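# OPTIMAL TRANSPORTATION BASES AND PASCAL'S RULE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In a transportation problem one minimizes $\sum c_{ij}x_{ij}$ over the nonnegative $m\times n$ matrices $\{x_{ij}\}$ with prescribed row and column sums. Let $B$ be a basis of this problem. By adding constants to the rows and columns of the real cost matrix $C=\{c_{ij}\}$ we can make all its entries on $B$ vanish. The result is the *zero matrix* $C_B=\{c^B_{ij}\}$, and $B$ is *optimal* if $C_B$ has no negative entry. We write $N(C)$ for the number of optimal bases. We say that $C$ has *property A* if the zero matrix of every optimal basis is positive outside that basis.

Grabowski and Szwarc ([6], corollary 7 and theorem 19) proved that

$$N(C)=\binom{m+n-2}{m-1}\qquad\text{if $C$ has property A},\tag{1}$$

$$\binom{m+n-2}{m-1}\leqslant N(C)\leqslant m^{n-1}n^{m-1}\qquad\text{for every real $C$}.\tag{2}$$

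The present paper gives a simpler proof of this result. The solution method also studied in [6] is not treated here.

In each optimal basis we give the signs $+,-,+,\ldots,+$ to the cells of the path from the last row to the last column. Each basis then contributes $1$, so all the signs add up to $N(C)$. A single exchange step matches every minus with a plus. The pluses left over correspond to the optimal bases of $C$ without its last row and of $C$ without its last column. Thus, under property A, the numbers $N(C)$ obey Pascal's rule.

Section 2 fixes the notation. Section 3 describes the exchange step (theorems 1 and 2). In section 4 we add up the signs (theorem 3) and obtain (1) and (2) (corollary 1 and theorem 4). These three sections are the whole proof. They assume no result from [6], from linear programming or from the theory of polytopes.

Section 5 is an example. In section 6 the same sum, taken with weights, yields the refinement of (1) due to Balinski and Russakoff [2]. In section 7 the argument is compared with the earlier proofs and its sources are indicated.

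**2. Notation and definitions.** Rows and columns are both called *lines*. We regard the $m+n$ lines as the vertices of a complete bipartite graph, and the *cell* $(i,j)$ as the edge joining row $i$ to column $j$. A *basis* is a set of $m+n-1$ cells containing no cycle, that is, a spanning tree of this graph.

A matrix of the form $\{c_{ij}+u_i+v_j\}$ is called *equivalent* to $C$. Exactly one such matrix vanishes on a given basis $B$. Indeed, we may take $u_1=0$, and the remaining $u_i$, $v_j$ are then determined one after another along the tree, as linear functions of the entries of $C$ on $B$. This matrix is $C_B$.

Property A, as defined above, is that of section 2 of [6]. The introduction of [6] uses the more restrictive condition that $C_B$ have no zero outside $B$ for *every* basis $B$. Our proof therefore covers both versions.

By a *split* we mean a spanning forest $F$ such that

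a) $F$ has exactly two components, one containing row $m$ and the other containing column $n$;

b) some nonnegative matrix equivalent to $C$ vanishes on $F$.

We denote the component of row $m$ by $P$ and that of column $n$ by $Q$. A component may be a single isolated line.

The set $F+e$ is a basis exactly when the cell $e$ joins the two components. Such a cell is a *plus cell* of $F$ if its row is in $P$ and its column in $Q$. It is a *minus cell* if its row is in $Q$ and its column in $P$.

Every split has a plus cell, namely $(m,n)$. It has no minus cell exactly when $P$ contains no column or $Q$ contains no row. Since $P$ and $Q$ are connected,

$$F\text{ has no minus cell}\iff\text{row $m$ or column $n$ is isolated in }F.\tag{3}$$

**3. Splits and their properties.**

THEOREM 1. *Let $C$ have property A and let $F$ be a split. Exactly one plus cell completes $F$ to an optimal basis. If $F$ has minus cells, then exactly one of them also does so.*

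Proof. Let $C'$ be a matrix as in b). Subtract a number $t$ from the rows belonging to $P$, add $t$ to the columns belonging to $P$, and call the result $C'(t)$. The entries in plus cells fall by $t$ and those in minus cells rise by $t$. All other entries, including the zeros on $F$, are unchanged.

Hence for a plus cell $e$ we have $C_{F+e}=C'(c'_e)$. This matrix is nonnegative if and only if $c'_e$ is the least entry of $C'$ in a plus cell. That least value is attained only once, since a tie would give a zero outside the optimal basis $F+e$, contrary to property A.

For a minus cell $e$ we have $C_{F+e}=C'(-c'_e)$, and the same argument applies.

For $m,n\geqslant2$, let $R$ be the matrix $C$ without its last row, and let $K$ be the matrix $C$ without its last column.

THEOREM 2. *Let $C$ have property A and let $m,n\geqslant 2$. The splits in which row $m$ is isolated are exactly the optimal bases of $R$, and $R$ has property A. The same holds for column $n$ and $K$.*

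Proof. A split in which row $m$ is isolated is a basis of $R$, and it is optimal by b).

Conversely, let $F$ be an optimal basis of $R$. Take the constants $u_1,\ldots,u_{m-1}$, $v_1,\ldots,v_n$ which produce $R_F$, together with a sufficiently large $u_m$. They give a nonnegative matrix equivalent to $C$ and vanishing on $F$, so $F$ is a split.

By theorem 1, some cell $e$ of row $m$ makes $F+e$ an optimal basis of $C$. The first $m-1$ rows of $C_{F+e}$ form $R_F$, by the uniqueness of the zero matrix. Since $C$ has property A, $R_F$ is positive outside $F$.

The proof for $K$ is symmetric.

**4. Number of optimal bases.**

THEOREM 3. *If $C$ has property A and $m,n\geqslant2$, then*

$$N(C)=N(R)+N(K).$$

Proof. Consider all pairs $(F,e)$ in which $F$ is a split and $F+e$ is an optimal basis. Give a pair the sign $+1$ or $-1$ according as $e$ is a plus cell or a minus cell of $F$. We add up these signs in two ways.

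1° *Fix the optimal basis $B=F+e$.* The forest $B-e$ always satisfies b), with the matrix $C_B$. It satisfies a) exactly when $e$ lies on the path in $B$ from row $m$ to column $n$. This path crosses $e$ from $P$ to $Q$, so a step from a row to a column has sign $+1$, and a step from a column to a row has sign $-1$. The path begins at a row and ends at a column. Hence $B$ contributes
$$1-1+1-\ldots+1=1,$$
and the total is $N(C)$.

2° *Fix the split $F$.* By theorem 1 it contributes $1-1=0$ if it has a minus cell, and $1$ otherwise. By (3), the total is the number of splits in which row $m$ or column $n$ is isolated. They cannot both be isolated, since there are only two components and more than two lines. By theorem 2 the total is $N(R)+N(K)$.

COROLLARY 1. *An $m\times n$ matrix with property A has exactly $\binom{m+n-2}{m-1}$ optimal bases.*

Proof. If $m=1$ or $n=1$, the only basis consists of all the cells, and it is optimal. Otherwise $R$ and $K$ have property A by theorem 2, and induction on $m+n$ gives

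$$N(C)=\binom{m+n-3}{m-2}+\binom{m+n-3}{m-1}=\binom{m+n-2}{m-1}.$$

THEOREM 4. *Every real $m\times n$ matrix $C$ satisfies*

$$\binom{m+n-2}{m-1}\leqslant N(C)\leqslant m^{n-1}n^{m-1}.$$

Proof. For a basis $B$ and a cell $e\notin B$, the entry $c^B_e$ is a linear form in the entries of $C$. The form is not identically zero, because $c_e$ occurs in it with coefficient $1$. There are finitely many such forms, so there are matrices $W$ arbitrarily close to $C$ at which none of them vanishes. Such a $W$ has property A. Take it so close that every form which is negative at $C$ is negative at $W$. Then each optimal basis of $W$ is optimal for $C$, and corollary 1 gives the left inequality.

The right side is the known number of all bases [11]. For completeness we prove the bound by the familiar bipartite form of Prüfer's coding [10]. Order the lines and take a basis. As long as more than two lines remain, remove the first leaf of the tree and record its neighbor, keeping one list for recorded rows and another for recorded columns. One row and one column survive, so the lists contain $n-1$ rows and $m-1$ columns respectively.

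The two lists allow us to replay the process. At each stage the leaves are the remaining lines which do not occur in the unread parts of the lists. The neighbor of the first leaf is the next unread entry in the list of the opposite kind. The last cell joins the two surviving lines. Thus the lists determine the basis, and there are at most $m^{n-1}n^{m-1}$ bases.

**5. An example.** The matrix

$$C=\begin{pmatrix}0&0&0\\0&1&2\end{pmatrix}$$

has property A. Its optimal bases are listed below, with $ij$ written for $(i,j)$.

| Basis | Zero matrix | Path from row 2 to column 3 |
|---|---|---|
| $B_1=\{11,12,13,21\}$ | $\begin{pmatrix}0&0&0\\0&1&2\end{pmatrix}$ | $+21,\ -11,\ +13$ |
| $B_2=\{12,13,21,22\}$ | $\begin{pmatrix}1&0&0\\0&0&1\end{pmatrix}$ | $+22,\ -12,\ +13$ |
| $B_3=\{13,21,22,23\}$ | $\begin{pmatrix}2&1&0\\0&0&0\end{pmatrix}$ | $+23$ |

The two minuses cancel against two pluses, because $B_1-11=B_2-22$ and $B_2-12=B_3-23$. Three splits are left. One of them, $B_1-21$, is the optimal basis of $R$. The other two, $B_1-13$ and $B_2-13$, are the optimal bases of $K$.

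Here $B_1$ supplies two of the remaining splits and $B_3$ supplies none. So theorem 3 does not come from sorting the bases according to which of the two lines is a leaf.

**6. Bases with prescribed row counts.** The following result of [2] is not needed for (1) or (2), but the same sum proves it.

THEOREM 5. *Let $C$ have property A, and let $d_1,\ldots,d_m$ be positive integers with sum $m+n-1$. Exactly one optimal basis has $d_i$ cells in row $i$ for every $i$.*

Proof. For a set of cells $\Omega$ put $z^\Omega=\prod_{(i,j)\in\Omega}z_i$, where $z_1,\ldots,z_m$ are indeterminates. Let

$$H(C)=\frac{1}{z_1\cdots z_m}\sum_{B\text{ optimal}}z^B .$$

We must show that $H(C)$ is the sum of all monomials of degree $n-1$ in $z_1,\ldots,z_m$, each taken once. This is clear if $m=1$ or $n=1$.

For $m,n\geqslant2$, repeat the proof of theorem 3 with the sign of $(F,e)$ multiplied by $z^F$. In 1°, the first cell of the path lies in row $m$ and contributes $z^B/z_m$. The later cells come in consecutive pairs which share a row and have opposite signs, so they cancel. In 2°, a split contributes $0$ if it has a minus cell, and $z^F$ otherwise. Dividing both totals by $z_1\cdots z_{m-1}$ we get

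$$H(C)=H(R)+z_mH(K).$$

By induction, the first term is the sum of the monomials of degree $n-1$ which do not contain $z_m$, and the second is the sum of those which do.

REMARK 1. Let $C$ have property A, and let $n\geqslant2$ and $k\geqslant1$. By theorem 5, the number of optimal bases in which exactly $k$ rows contain more than one cell is $\binom mk\binom{n-2}{k-1}$. Theorem 15 of [6] asserts that this number does not depend on $C$.

**7. The earlier proofs and the present one.** Formula (1) has been obtained in three main ways.

a. Grabowski and Szwarc [6] first show that $N(C)$ is the same for all $m\times n$ matrices with property A. They use an induction on the number $k$ of remark 1, passing through submatrices and their transposes. They then construct a special matrix, show that its optimal bases are the staircases, and count these.

b. One may first prove theorem 5 and then count the sequences $d_1,\ldots,d_m$. This is the approach of Balinski and Russakoff [2]. Postnikov ([9], section 12) has a general version for bipartite graphs, and Gordon and Petrov ([5], theorem 6) have an elementary one for generic finite metric spaces. Here one must show both that every sequence belongs to some optimal basis and that no two optimal bases have the same sequence.

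c. Under property A the optimal bases are the maximal simplices of a regular triangulation of the product of two simplices ([4], section 4), and these can be counted by volume ([3], section 6.2). The final calculation is brief. It rests on showing that the simplices cover the product, that their interiors are disjoint, and that each has the same known volume.

The proof in sections 2–4 needs no special matrix, no classification of the optimal bases and no volume. It never compares two optimal bases which differ in more than one cell, and the only minimization in it is the choice of a least entry in theorem 1.

The separate ingredients are classical. Theorem 1 is the exchange step of Lemke's dual method [8], used in procedure 5 of [6]; a counterpart for triangulations appears in proposition 7.2 of Ardila and Billey [1]. The alternating signs are those customarily placed on a cycle in the transportation method. The lower bound in theorem 4 uses the perturbation idea of [6], with continuity in place of explicit estimates.

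Theorem 3 also has a geometric antecedent, the expression of the volume of a polytope as a signed sum of pyramids over its facets (see Lasserre [7]). In the setting of c, our signs are the nonzero barycentric coordinates of the vertex $(m,n)$ with respect to the simplex $B$, and $R$ and $K$ correspond to the two facets of the product which miss that vertex. The contribution of this paper is the direct double count in theorem 3 and its weighted form in section 6, for which we know no earlier source.
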